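\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\FL}[1]{\mathscr{F}L^{#1}}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Critical Fourier-Lebesgue Exponent for Dimension-Free\\ Space-Time Approximation of Advection-Diffusion Equations}
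\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Barron regularity is the standard explanation of why shallow neural networks can approximate solutions of high-dimensional partial differential equations. We show that for many-particle equations it has to be replaced by regularity in the Fourier-Lebesgue spaces $\FL{q}$ with $1<q<2$, and we determine the exact exponent. Consider $\partial_tu=\Delta u+b\cdot\nabla u$ on the $d$-dimensional torus, where $b$ is divergence free and measurable in time, and each of its $d$ components has Barron norm at most $P$. The evolution contracts $\FL{q}$ in every dimension if
\[
P\,\sup_{s>0}\frac{\sinh((2/q-1)s)}{\cosh s}\le1 .
\]
Otherwise the norm can grow exponentially in $d$. Under the strict inequality, two-block shallow networks with $N$ neurons approximate the solution in the Bochner-Sobolev energy norm at the rate $N^{-(1/q-1/2)}$, uniformly in the dimension and on the whole time axis. The threshold is also exact for networks with arbitrary activations and weights. For Barron data the exponent $1/2$ persists if and only if $P\le1$, and for $P\ge1$ the best exponent lies between $0.5/P$ and $0.94/P$. Dimension-free rates also hold for variable diffusion, without any smallness condition. If the drift is not divergence free, the curse of dimensionality occurs for every $P>2$.
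\end{abstract}

{\small\noindent\textbf{Mathematics Subject Classification} 41A25 $\cdot$ 41A46 $\cdot$ 41A63 $\cdot$ 35K10 $\cdot$ 42B35 $\cdot$ 68T07}

\section{Introduction}

Shallow neural networks (SNNs) are the simplest models for which one can hope to understand when a high-dimensional partial differential equation (PDE) escapes the curse of dimensionality. The starting point is the theorem of Barron \cite{Bar}: a weighted $L^1$ condition on the Fourier transform gives the error $O(N^{-1/2})$ with $N$ neurons, in any dimension $d$. This has led to a program of proving that solutions inherit such a condition from the data.

For static equations, spectral Barron regularity was established for Schr\"odinger operators in \cite{CLLZ} and for a class of second-order elliptic operators in \cite{CHYZ}. The iterative approach of \cite{CLL} allows coefficients of any size and gives bounds of the type $d^{O(\log(1/\varepsilon))}$ for the accuracy $\varepsilon$. It was extended to nonlinear problems in \cite{MLLR}. For evolution equations there are results on the heat equation \cite{EW,CLT1}, on periodic problems \cite{CLT2}, on fractional parabolic equations with the rate $N^{-1/2}$ in space-time norms \cite{Choi}, and on variable coefficients \cite{JW}. All of these works use spaces of $L^1$ type.

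With time-dependent PDEs in mind, Abdeljawad and Dittrich \cite{AD} proposed a wider framework. It consists of the Fourier-Lebesgue spaces with exponents $1\le q\le2$, of Bochner-Sobolev error norms, and of two-block neurons, which process time and space in separate arguments. Their approximation theorem uses a weight of order $(d+1)(1-1/q)+1$ to return to the case $q=1$. This leaves open whether there are evolution equations for which the intermediate exponents succeed and the Barron space fails.

We show that this happens for a basic class of equations. In many-particle models each coordinate moves at a speed of order one, so the natural hypothesis concerns the individual components of the drift. Norms of the whole vector field grow with $d$. We consider
\begin{equation}\label{eq:pde}
\partial_tu=\Delta u+b(t,x)\cdot\nabla u\quad\text{on }(0,\infty)\times\T^d,\qquad u(0)=u_0,
\end{equation}
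and write $\norm{f}{\FL{q}}=\norm{\hat f}{\ell^q(\Z^d)}$. Thus $\FL{1}$ is the periodic spectral Barron space of order zero and $\FL{2}=L^2$.

\begin{definition}[Drifts with Bounded P\'eclet Number]
For $d\in\N$ and $P>0$, let $\mathcal B_d(P)$ be the set of measurable maps $b:(0,\infty)\times\T^d\to\R^d$ with
\[
\max_{1\le j\le d}\norm{b_j(t,\cdot)}{\FL{1}}\le P\qquad\text{for almost every }t .
\]
The subset of those $b$ with $\dv_xb=0$ is denoted by $\mathcal B^0_d(P)$.
\end{definition}

The number $P$ compares advection with diffusion for a single coordinate. One example is the stochastic vortex model $b_i=\frac1n\sum_{j\ne i}K(x_i-x_j)$ on $(\T^2)^n$ with a divergence free kernel $K\in\FL{1}$. Another is the Hamiltonian field of $\sum_i\cos p_i+\sum_{i\sim j}\cos(x_i-x_j)$ on a graph of bounded degree. In both cases $P$ is independent of the number of particles.

\subsection{Contribution and Outline}

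For $1\le q\le2$ we put $\theta=2/q-1$ and
\begin{equation}\label{eq:Mq}
M_q:=\sup_{0<r<1}\frac{r^{q-1}-r}{1+r^q}=\sup_{s>0}\frac{\sinh(\theta s)}{\cosh s}.
\end{equation}
This constant decreases continuously from $M_1=1$ to $M_2=0$. Hence the \emph{critical exponent}
\[
q_*(P):=\min\{q\in[1,2]:PM_q\le1\}
\]
equals $1$ for $P\le1$ and lies strictly between $1$ and $2$ for $P>1$. Our first result determines which spaces admit estimates that are uniform in the dimension.

\begin{theorem}[Critical Exponent]\label{thm:critical}
Let $P>0$ and $1\le q\le2$.
\begin{enumerate}[(i)]
\item If $PM_q\le1$, then for all $d$, $b\in\mathcal B_d^0(P)$, $u_0\in\FL{q}$ and $t\ge0$, the solution of \eqref{eq:pde} satisfies $\norm{u(t)}{\FL{q}}\le\norm{u_0}{\FL{q}}$.
\item If $PM_q>1$, then there are $c,t_0>0$ with the following property. For all large $d$ there are a stationary $b\in\mathcal B_d^0(P)$ and a real $u_0\neq0$, both trigonometric polynomials, such that $\norm{u(t_0)}{\FL{q}}\ge e^{cd}\norm{u_0}{\FL{q}}$.
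\end{enumerate}
\end{theorem}

In particular, for $P>1$ every Barron estimate on this class has a constant that is exponential in $d$. The spaces $\FL{q}$ nevertheless give approximation rates for every $P$. Following \cite{AD}, we use the two-block networks
\[
\Sigma_N(\sigma):=\Big\{\sum_{i=1}^Nc_i\,\sigma(a_it+a_i',\,w_i\cdot x+w_i'):\ c_i,a_i,a_i',w_i'\in\R,\ w_i\in\R^d\Big\}.
\]
The error is measured in the energy norm
\[
\norm{v}{\mathcal E}^2:=\sup_{t\ge0}\norm{v(t)}{L^2}^2+\int_0^\infty\norm{\nabla v(t)}{L^2}^2\,dt ,
\]
where $L^2$ refers to the uniform probability measure.

\begin{theorem}[Space-Time Approximation]\label{thm:approx}
Let $1\le q\le 2$, $PM_q<1$ and $\sigma(s,r)=(s)_+\cos r$. For all $d,N\in\N$, $b\in\mathcal B^0_d(P)$ and real $u_0\in\FL{q}$,
\[
\inf_{u_N\in\Sigma_N(\sigma)}\norm{u-u_N}{\mathcal E}\le\frac{6\sqrt{1+P}}{1-PM_q}\,N^{-(\frac1q-\frac12)}\,\norm{u_0}{\FL{q}} .
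\]
\end{theorem}

No derivative of $b$ or $u_0$ is required, and neither the dimension nor a time horizon appears in the bound. The whole trajectory is approximated at the rate that is optimal for the initial datum alone. Theorem~\ref{thm:general} gives a version with a variable diffusion matrix of arbitrary size.

To discuss optimality, let $E_N(f)$ be the $L^2([0,2\pi]^d)$-distance of $f$ from the set of all sums
\[
\sum_{i=1}^Ng_i(w_i\cdot x),\qquad w_i\in\R^d\setminus\{0\},\quad g_i\in L^1_{\rm loc}(\R;\C).
\]
At a fixed time, every single-block or two-block network with a locally bounded activation is such a sum. Let $\alpha(P,p)$ be the supremum of all $\alpha$ for which there is a $C$ with
\begin{equation}\label{eq:alpha}
E_N(u(t))\le C\,d^{\,C}\,N^{-\alpha}\,\norm{u_0}{\FL{p}}
\end{equation}
for all $d,N\in\N$, $t\ge0$, $b\in\mathcal B_d^0(P)$ and real $u_0\in\FL{p}$. Note that polynomial dependence on $d$ is allowed here.

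\begin{theorem}[Optimality]\label{thm:optimal}
Let $P>0$ and $1\le p<2$.
\begin{enumerate}[(i)]
\item If $PM_p\le1$, then $\alpha(P,p)=\frac1p-\frac12$. If $PM_p>1$, then $\frac1{q_*(P)}-\frac12\le\alpha(P,p)<\frac1p-\frac12$.
\item For Barron data and $P\ge1$,
\[
\frac{1}{2P}\le\frac1{q_*(P)}-\frac12\le\alpha(P,1)\le\frac{0.94}{P}.
\]
Moreover, $P\big(\frac1{q_*(P)}-\frac12\big)\to0.754\ldots$ as $P\to\infty$.
\end{enumerate}
\end{theorem}

For large $P$ the worst-case width for accuracy $\varepsilon$ is therefore $\varepsilon^{-\Theta(P)}$. The P\'eclet number takes the place that the dimension has in classical approximation rates. Our last result shows that incompressibility cannot be dropped.

\begin{theorem}[Compressible Drifts]\label{thm:curse}
For every $P>2$ there is $c>0$ such that, for all large $d$, there are $b\in\mathcal B_d(P)$, a real $u_0$ with $\norm{u_0}{\FL{1}}\le1$, and $t\in(0,1]$ with
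\[
E_N(u(t))\ge c\qquad\text{for all }N\le\exp(c\,d^{1/3}).
\]
\end{theorem}

Several ideas in the proofs have a history. The case $q=1$, $P\le1$ is a perturbation argument of the kind used by Holley and Stroock \cite{HS} for spin systems. Our dissipativity inequality is a Fourier-side counterpart of the $L^p$-dissipativity of Cialdea and Maz'ya \cite{CM}, and moving the exponent away from $2$ by interpolation goes back to Meyers \cite{Mey}. The constant $M_q$ is known as the numerical radius of a quarter turn of the real plane with the $\ell^q$ norm \cite{MM}. Complexity exponents that are inversely proportional to the noise also occur for noisy quantum circuits, where they are obtained by counting paths \cite{AGLLV,SYGY}. The contrast between Theorems~\ref{thm:approx} and~\ref{thm:curse} parallels the one between reversible and irreversible noisy computation \cite{ABIN}. Finally, our rank lemma is a form of the partial derivative method \cite{NW}. Arbitrary ridge profiles on the uniform cube are also treated in the recent work \cite{Sep} on depth separation, and we claim no priority for that lemma.

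Two questions remain open: the exact value of $\alpha(P,p)$ for $p<q_*(P)$, and the behavior of compressible drifts for $1<P\le2$. Our results concern the existence of networks and not their training. They also depend on periodicity, through the inequality \eqref{eq:lattice} below.

Section~\ref{sec:prelim} collects the tools. The regularity and approximation results are proved in Section~\ref{sec:rates}, and the lower bounds in Section~\ref{sec:lower}.

\subsection{Notation}

We identify $\T^d=(\R/2\pi\Z)^d$ with $[0,2\pi]^d$ and normalize its measure to one. The Fourier coefficients are $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For functions of $(t,x)$ the hat refers to $x$ only. We use $\norm{\cdot}{\FL{q}}$ also for $0<q<1$, and we write $(s)_+=\max\{s,0\}$. The Euclidean norm is $|\cdot|$. On the lattice,
\begin{equation}\label{eq:lattice}
|\xi|_1:=\sum_j|\xi_j|\le|\xi|^2,\qquad\xi\in\Z^d .
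\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{The Equation on the Fourier Side}

For the upper bounds we treat the more general equation
\begin{equation}\label{eq:pdeA}
\partial_tu=\dv(A(t,x)\nabla u)+b(t,x)\cdot\nabla u,\qquad u(0)=u_0 .
\end{equation}
The coefficients are real and measurable, $A=(a_{ij})$ is symmetric with $A\ge I$, and $\dv b=0$. We assume that for almost every $t$
\begin{equation}\label{eq:Lambda}
\big\|\big(\norm{a_{ij}(t)}{\FL{1}}\big)_{i,j}\big\|_{\ell^2\to\ell^2}
+\max_j\Big\|\sum_i\partial_ia_{ij}(t)\Big\|_{\FL{1}}+\max_j\norm{b_j(t)}{\FL{1}}\le\Lambda .
\end{equation}
Necessarily $\Lambda\ge1$, and for \eqref{eq:pde} we may take $\Lambda=1+P$. For a matrix $A$ of fixed bandwidth, \eqref{eq:Lambda} follows from bounds on the individual entries and their first derivatives.

For fixed $d$ the coefficients are bounded, so the standard theory applies (see \cite[Section 7.1]{Ev}; the proofs are the same on the torus). For $u_0\in L^2$ there is a unique weak solution $u\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$. The Fourier-Galerkin approximations converge to it weakly in $L^2$ at every time. The coefficients $\hat u(\cdot,\xi)$ are locally absolutely continuous and satisfy
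\begin{equation}\label{eq:L}
\partial_t\hat u(t,\xi)=\sum_\eta L_t(\xi,\eta)\hat u(t,\eta),\qquad
L_t(\xi,\eta):=-\xi\cdot\hat A(t,\xi-\eta)\eta+i\,\hat b(t,\xi-\eta)\cdot\eta .
\end{equation}
The mean is conserved, and the energy identity gives
\begin{equation}\label{eq:energy}
\norm{u(t)-\hat u_0(0)}{L^2}\le e^{-t}\norm{u_0}{L^2},\qquad
\norm{u(t)}{L^2}^2+2\int_0^t\norm{\nabla u}{L^2}^2\le\norm{u_0}{L^2}^2 .
\end{equation}

\begin{lemma}\label{lem:sums}
For almost every $t$ and all $\xi,\eta\in\Z^d$,
\[
\sum_{\xi'}|L_t(\xi',\eta)|\le\Lambda|\eta|^2\qquad\text{and}\qquad\sum_{\eta'}|L_t(\xi,\eta')|\le\Lambda|\xi|^2 .
\]
\end{lemma}

\begin{proof}
Put $k=\xi-\eta$. Since $\hat b(k)\cdot k=0$ and $\hat A(k)$ is symmetric,
\[
L_t(\xi,\eta)=-\eta\cdot\hat A(k)\eta-k\cdot\hat A(k)\eta+i\hat b(k)\cdot\eta
=-\xi\cdot\hat A(k)\xi+k\cdot\hat A(k)\xi+i\hat b(k)\cdot\xi .
\]
Sum the moduli of the three terms in the first expression over $k$. The results are at most the three terms of \eqref{eq:Lambda}, multiplied by $|\eta|^2$, $|\eta|_1$ and $|\eta|_1$, respectively. Now use \eqref{eq:lattice}. The second expression gives the second bound in the same way.
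\end{proof}

\subsection{The Constant $M_q$}

\begin{lemma}\label{lem:M}
The two expressions in \eqref{eq:Mq} agree, and
\begin{equation}\label{eq:twopoint}
|x^{q-1}y-y^{q-1}x|\le M_q(x^q+y^q)\qquad\text{for }x,y>0 .
\end{equation}
The map $q\mapsto M_q$ is a continuous, strictly decreasing bijection of $[1,2]$ onto $[0,1]$. Moreover $M_q\le\theta$, and $M_q/\theta\to\max_{s>0}s/\cosh s=0.6627\ldots$ as $q\to2$.
\end{lemma}

\begin{proof}
The substitution $r^{q/2}=e^{-s}$ identifies the two expressions, and \eqref{eq:twopoint} follows by homogeneity and symmetry. As a function of $\theta\in[0,1]$, $M_q$ is a finite supremum of continuous convex functions. It is therefore convex and lower semicontinuous, hence continuous. It is $0$ at $\theta=0$, positive for $\theta>0$, and $1$ at $\theta=1$. By convexity it is strictly increasing in $\theta$ and at most $\theta$. Finally, $\sinh(\theta s)/\theta\to s$ locally uniformly, and $\sinh(\theta s)/\theta\le2\sinh(s/2)$ for $\theta\le\frac12$. This gives the limit.
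\end{proof}

\subsection{Approximation in the Time Block}

The next lemma combines thresholding with the classical choice of knots by equal variation (cf.\ \cite{DeV}). Its error bound is small also where $f$ is small, which will allow us to sum over all frequencies and to integrate over all times.

\begin{lemma}\label{lem:time}
Let $q\ge1$ and $\delta>0$. Let $f:[0,\infty)\to\C$ be locally absolutely continuous with $f(t)\to0$ as $t\to\infty$ and $V:=\int_0^\infty|f|^{q-1}|f'|\,dt<\infty$. Then there is a function $g(t)=\sum_{i=1}^nc_i(t_i-t)_+$ with $c_i\in\C$ and $0\le n\le\delta^{-q}V$ such that
\[
|f(t)-g(t)|\le3\min\{\delta,|f(t)|\}\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $h=(1-\delta/|f|)_+f$, with $h=0$ where $f=0$. Then $|f-h|\le\delta$, and $h=0$ where $|f|\le\delta$. Soft thresholding is $1$-Lipschitz, so $|h'|\le|f'|\chi_{\{|f|>\delta\}}$ almost everywhere. With $S(t):=\int_t^\infty|f'|\chi_{\{|f|>\delta\}}$ we get
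\[
|h(t)-h(t')|\le|S(t)-S(t')|,\qquad|h(t)|\le S(t),\qquad S(0)\le\delta^{1-q}V .
\]
Put $n=\lfloor S(0)/\delta\rfloor$. If $n=0$, then $|f|\le2\delta$ and we take $g=0$. Otherwise choose $t_1>\dots>t_n\ge t_{n+1}=0$ with $S(t_i)=i\delta$ for $i\le n$. The oscillation of $h$ on each interval $[t_{i+1},t_i]$ is at most $\delta$, and $|h|\le\delta$ on $[t_1,\infty)$.

Set $g(t_i)=h(t_i)$ if $|h(t_i)|>\delta$, and $g(t_i)=0$ otherwise. Interpolate linearly, and let $g=0$ on $[t_1,\infty)$. This function has the stated form, and $|g-h|\le2\delta$. Hence $|f-g|\le3\delta$. If $|f(t)|\le\delta$, then $h(t)=0$, so $|h|\le\delta$ at the neighboring knots and $g(t)=0$. In that case the error equals $|f(t)|$.
\end{proof}

\section{Dimension-Free Rates in Bochner-Sobolev Norms}\label{sec:rates}

\subsection{Inclusion of Solutions in Fourier-Lebesgue Spaces}

Let $1\le q\le2$. We call \eqref{eq:pdeA} \emph{$q$-dissipative with constant $\gamma$} if, for almost every $t$ and every finitely supported $v:\Z^d\to\C$,
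\begin{equation}\label{eq:diss}
\re\sum_{\xi,\eta}L_t(\xi,\eta)\,v(\eta)\overline{v(\xi)}\,|v(\xi)|^{q-2}\le-\gamma\,\mathcal D_q(v),
\qquad\mathcal D_q(v):=\sum_\xi|\xi|^2|v(\xi)|^q .
\end{equation}
Here and in the next two proofs, the double sums run over the support of $v$.

\begin{lemma}[Constant Diffusion]\label{lem:sharp}
If $A=I$ and $b\in\mathcal B^0_d(P)$, then \eqref{eq:diss} holds with $\gamma=1-PM_q$.
\end{lemma}

\begin{proof}
The Laplacian contributes $-\mathcal D_q(v)$. Let $B(\xi,\eta)=i\hat b(t,\xi-\eta)\cdot\eta$. Since $b$ is real and divergence free, $\overline{B(\eta,\xi)}=-B(\xi,\eta)$. Also,
\begin{equation}\label{eq:column}
\sum_{\xi\in\Z^d}|B(\xi,\eta)|\le P|\eta|_1\le P|\eta|^2 .
\end{equation}
The quantity $R(\xi,\eta)=\re\big(B(\xi,\eta)v(\eta)\overline{v(\xi)}\big)$ is antisymmetric in $(\xi,\eta)$. By \eqref{eq:twopoint}, the symmetry of $|B|$, and \eqref{eq:column},
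\begin{align*}
\sum_{\xi,\eta}R(\xi,\eta)|v(\xi)|^{q-2}
&=\frac12\sum_{\xi,\eta}R(\xi,\eta)\big(|v(\xi)|^{q-2}-|v(\eta)|^{q-2}\big)\\
&\le\frac{M_q}2\sum_{\xi,\eta}|B(\xi,\eta)|\big(|v(\xi)|^q+|v(\eta)|^q\big)\le PM_q\,\mathcal D_q(v).\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Variable Diffusion]\label{lem:variable}
Under \eqref{eq:Lambda}, the inequality \eqref{eq:diss} holds with $\gamma=1-\theta(1+\Lambda)$, where $\theta=2/q-1$.
\end{lemma}

\begin{proof}
Put $g=|v|^{q/2-1}v$ and consider the entire function
\[
\varphi(z)=\sum_{\xi,\eta}L_t(\xi,\eta)\,g(\eta)\overline{g(\xi)}\Big(\frac{|g(\eta)|}{|g(\xi)|}\Big)^z .
\]
It is bounded on the strip $0\le\re z\le1$, and $\re\varphi(\theta)$ is the left side of \eqref{eq:diss}. For real $y$, let $f_y$ be the trigonometric polynomial with coefficients $g|g|^{iy}$. The drift is skew-adjoint and $A\ge I$, so
\[
\re\varphi(iy)=-\int A\nabla f_y\cdot\overline{\nabla f_y}\,dx\le-\mathcal D_q(v).
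\]
Lemma~\ref{lem:sums} gives $|\varphi(1+iy)|\le\sum_{\xi,\eta}|L_t(\xi,\eta)||g(\eta)|^2\le\Lambda\mathcal D_q(v)$. The three lines theorem, applied to $e^\varphi$, yields $\re\varphi(\theta)\le\big(-(1-\theta)+\theta\Lambda\big)\mathcal D_q(v)$.
\end{proof}

\begin{proposition}[A Priori Estimates]\label{prop:apriori}
Suppose that \eqref{eq:pdeA} satisfies \eqref{eq:Lambda} and is $q$-dissipative with constant $\gamma\ge0$. Let $u_0\in\FL{q}$. Then $\norm{u(t)}{\FL{q}}\le\norm{u_0}{\FL{q}}$ for all $t\ge0$. If $\gamma>0$, then also
\begin{equation}\label{eq:apriori}
\int_0^\infty\mathcal D_q(\hat u(t))\,dt\le\frac{\norm{u_0}{\FL{q}}^q}{q\gamma},\qquad
\sum_\xi\int_0^\infty|\hat u(t,\xi)|^{q-1}|\partial_t\hat u(t,\xi)|\,dt\le\frac{\Lambda\norm{u_0}{\FL{q}}^q}{q\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
Note that $\FL{q}\subset L^2$. Let $v_R$ solve the Galerkin system, that is, \eqref{eq:L} restricted to $|\xi|,|\eta|\le R$. Each function $|v_R(\cdot,\xi)|^q$ is locally Lipschitz. Its derivative equals $q|v_R|^{q-2}\re(\overline{v_R}\,\partial_tv_R)$ almost everywhere on $\{v_R(\cdot,\xi)\ne0\}$, and it vanishes almost everywhere on the complement. Hence \eqref{eq:diss} gives
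\[
\norm{v_R(t)}{\ell^q}^q+q\gamma\int_0^t\mathcal D_q(v_R(s))\,ds\le\norm{u_0}{\FL{q}}^q .
\]
Since $v_R(t,\xi)\to\hat u(t,\xi)$ for all $t$ and $\xi$, Fatou's lemma proves the contraction property and the first bound in \eqref{eq:apriori}. For the second bound, \eqref{eq:L}, Young's inequality and Lemma~\ref{lem:sums} give
\[
\sum_\xi|\hat u(\xi)|^{q-1}|\partial_t\hat u(\xi)|
\le\sum_{\xi,\eta}|L_t(\xi,\eta)|\Big(\frac{q-1}q|\hat u(\xi)|^q+\frac1q|\hat u(\eta)|^q\Big)\le\Lambda\,\mathcal D_q(\hat u).\qedhere
\]
\end{proof}

Together with Lemma~\ref{lem:sharp}, this proves Theorem~\ref{thm:critical}(i).

\begin{remark}[Anisotropic Spaces]
For $\gamma>0$ the solution also lies in a periodic version of the space-time spaces of \cite{AD}. H\"older's inequality and Lemma~\ref{lem:sums} give $\sum_{\xi\ne0}|\xi|^{2-2q}|\partial_t\hat u(\xi)|^q\le\Lambda^q\mathcal D_q(\hat u)$. Extend $u-\hat u_0(0)$ evenly in time, and let $\tilde u(\tau,\xi)$ be its space-time Fourier transform. The Hausdorff-Young inequality in $t$ and Minkowski's inequality yield
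\[
\big\|(|\tau|+|\xi|^2)^{1/q}\,\tilde u\big\|_{L^{q'}_\tau(\ell^q_\xi)}\le C\Lambda\gamma^{-1/q}\norm{u_0}{\FL{q}},\qquad\frac1q+\frac1{q'}=1,
\]
with an absolute constant $C$. The left side is a weighted $\FL{q',q}$ norm.
\end{remark}

\subsection{Approximation of the Solution}

By Lemma~\ref{lem:sharp}, the following result contains Theorem~\ref{thm:approx}.

\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:pdeA} satisfies \eqref{eq:Lambda} and is $q$-dissipative with constant $\gamma\in(0,1]$. Let $\sigma(s,r)=(s)_+\cos r$. Then for every real $u_0\in\FL{q}$ and every $N\in\N$,
\[
\inf_{u_N\in\Sigma_N(\sigma)}\norm{u-u_N}{\mathcal E}\le\frac{6\sqrt\Lambda}{\gamma}\,N^{-(\frac1q-\frac12)}\norm{u_0}{\FL{q}} .
\]
In particular, under \eqref{eq:Lambda} alone the left side is at most $12\sqrt\Lambda\,N^{-1/(4+4\Lambda)}\norm{u_0}{\FL{1}}$.
\end{theorem}

\begin{proof}
We normalize $\norm{u_0}{\FL{q}}=1$, fix $\delta>0$, and proceed in three steps.

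\textbf{Construction of the Network:}
By \eqref{eq:energy} and \eqref{eq:apriori}, Lemma~\ref{lem:time} applies to $\hat u(\cdot,\xi)$ for every $\xi\ne0$. It gives functions $g_\xi$ with $n_\xi$ terms, where
\begin{equation}\label{eq:count}
\sum_{\xi\ne0}n_\xi\le\frac{\Lambda}{q\gamma}\,\delta^{-q}.
\end{equation}
Only finitely many $g_\xi$ are therefore nonzero. Put
\[
u^\delta(t,x)=\hat u_0(0)+\re\sum_{\xi\ne0}g_\xi(t)e^{i\xi\cdot x}.
\]
We have $1=\sigma(1,0)$ and $\re\big(c\,(t_i-t)_+e^{i\xi\cdot x}\big)=|c|\,\sigma(t_i-t,\xi\cdot x+\arg c)$. So $u^\delta$ is a network with at most $1+\sum n_\xi$ neurons.

\textbf{Bound for the Error:}
Since $u$ is real, taking the real part does not increase the error. Lemma~\ref{lem:time} gives
\[
|\hat u(t,\xi)-g_\xi(t)|^2\le9\,\delta^{2-q}|\hat u(t,\xi)|^q .
\]
We sum this over $\xi\neq0$ for the first part of the energy norm. For the second part we multiply by $|\xi|^2$, sum, and integrate in time. By Parseval's identity and Proposition~\ref{prop:apriori},
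\begin{equation}\label{eq:error}
\norm{u-u^\delta}{\mathcal E}^2\le9\,\delta^{2-q}\Big(1+\frac1{q\gamma}\Big)\le\frac{18}\gamma\,\delta^{2-q}.
\end{equation}

\textbf{Choice of the Threshold:}
Let $\delta^q=2\Lambda/(q\gamma N)$. By \eqref{eq:count} there are at most $1+\lfloor N/2\rfloor\le N$ neurons. Since $0\le\frac1q-\frac12\le\frac12$ and $2\Lambda/(q\gamma)\ge1$, we have $\delta^{1-q/2}\le(2\Lambda/\gamma)^{1/2}N^{-(1/q-1/2)}$. Inserting this into \eqref{eq:error} proves the first claim. For the second, use Lemma~\ref{lem:variable} with $\theta=1/(2+2\Lambda)$, so that $\gamma=\frac12$ and $\frac1q-\frac12=\frac\theta2$, together with $\norm{u_0}{\FL{q}}\le\norm{u_0}{\FL{1}}$.
\end{proof}

Products of rectified linear units (ReLUs), of the kind used in the experiments of \cite{AD}, also give a dimension-free width.

\begin{corollary}
In the setting of Theorem~\ref{thm:general}, let $q<2$, $\norm{u_0}{\FL{q}}=1$ and $0<\varepsilon<1$. There is a two-block network with activation $(s)_+(r)_+$ and at most $C\varepsilon^{-5/\theta}$ neurons whose error in $L^2((0,\infty)\times[0,2\pi]^d)$ is at most $C\varepsilon$. The constant $C$ depends only on $\Lambda$ and $\gamma$.
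\end{corollary}

\begin{proof}
Take $\delta^{1-q/2}=\varepsilon$ in the previous proof, so that $\sum n_\xi\le n:=\Lambda\gamma^{-1}\varepsilon^{-2/\theta}$. The error has mean zero, so its space-time $L^2$ norm is at most $C\varepsilon$ by \eqref{eq:error}. From $|g_\xi|\le4|\hat u(\cdot,\xi)|$ and \eqref{eq:energy} we get $\sum|\xi|^2\norm{g_\xi}{L^2}^2\le8$. Discarding the frequencies $|\xi|>1/\varepsilon$ thus costs at most $\sqrt8\,\varepsilon$.

For the remaining frequencies, $|\xi\cdot x|\le2\pi\varepsilon^{-2}$ by \eqref{eq:lattice}. On this range, replace $e^{is}$ by its piecewise linear interpolant with mesh size $(\varepsilon/\sqrt n)^{1/2}$. The interpolant uses $O(n^{1/4}\varepsilon^{-5/2})$ ReLUs and has uniform error at most $\varepsilon/\sqrt n$. By the Cauchy-Schwarz inequality the additional error is at most $\sqrt8\,\varepsilon$. The number of products is $O(n^{5/4}\varepsilon^{-5/2})\le C\varepsilon^{-5/\theta}$.
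\end{proof}

\section{Lower Bounds: Shear Flows and Compressible Drifts}\label{sec:lower}

We work with complex data in this section. The equation acts separately on real and imaginary parts, and taking either part does not increase the $\FL{p}$ norm for $p\ge1$. Moreover,
\begin{equation}\label{eq:reim}
E_{2N}(f)\le E_N(\re f)+E_N(\im f).
\end{equation}

\subsection{Fourier Coefficients of Ridge Functions}

Split the $d$ variables into two blocks and write frequencies as $k=(k',k'')$. For $D\in\N$, let $\mathcal M_Df$ be the matrix $(\hat f(k',k''))_{k',k''}$, restricted to $\max_j|k_j|\le D$. Its singular values are $s_1\ge s_2\ge\dots$.

\begin{lemma}\label{lem:rank}
For every $f\in L^2(\T^d)$ and $N\in\N$,
\[
E_N(f)^2\ge\sum_{j>N(2Dd+1)}s_j(\mathcal M_Df)^2 .
\]
\end{lemma}

\begin{proof}
By Bessel's inequality and the Eckart-Young theorem, it suffices to show that $\mathcal M_D$ maps each ridge function $g(w\cdot x)$ on $[0,2\pi]^d$ to a matrix of rank at most $2Dd+1$. Convergence of profiles in $L^1_{\rm loc}(\R)$ implies convergence of the ridge functions in $L^1([0,2\pi]^d)$, and the rank bound is preserved under limits. So we may assume that $g$ is smooth.

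The trigonometric polynomial $\phi(s)=(1-\cos s)^D$ has the nonzero coefficients $(-1)^l2^{-D}\binom{2D}{D+l}$, $|l|\le D$. By Lagrange interpolation there are polynomials $p_l$ of degree at most $2D$ with $p_l(\partial_s)\phi=e^{-ils}$. The derivatives of $\phi$ of order less than $2D$ vanish at $0$ and $2\pi$. Integration by parts therefore produces no boundary terms, and
\[
\int g(w\cdot x)e^{-ik\cdot x}dx=\lambda\Big(\prod_{j=1}^dp_{k_j}(-w_jX)\Big).
\]
Here $\lambda$ is the linear functional on $\C[X]$ with $\lambda(X^r)=\int g^{(r)}(w\cdot x)\prod_j\phi(x_j)\,dx$. The row with index $k'$ thus depends linearly on the product of the factors in the first block. That product lies in the space of polynomials of degree at most $2Dd$, which has dimension $2Dd+1$.
\end{proof}

\subsection{Sharpness of the Critical Exponent}

The next proposition reduces Theorems~\ref{thm:critical}(ii) and~\ref{thm:optimal} to an inequality in one variable.

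\begin{proposition}[Shear Flows]\label{prop:shear}
Let $1\le p<2$, $0<q\le2$ and $\tau\ge0$. Suppose that a trigonometric polynomial $\psi$ on $\T$ satisfies
\begin{equation}\label{eq:gain}
e^{-\tau}\norm{e^{iP\tau\cos(\cdot)}\psi}{\FL{q}}>\norm{\psi}{\FL{p}} .
\end{equation}
Then there are $m\in\N$ and $\rho>1$ such that, in each dimension $d\ge n(m+2)$ with $n\in\N$, there are a stationary $b\in\mathcal B_d^0(P)$ and a datum $u_0$, both trigonometric polynomials, with
\[
\norm{u_0}{\FL{p}}=1,\qquad\norm{u(\tau/m)}{\FL{q}}\ge\rho^n .
\]
Furthermore, $\alpha(P,p)\le\frac1q-\frac12$.
\end{proposition}

\begin{proof}
Normalize $\norm{\psi}{\FL{p}}=1$.

\textbf{A Single Flow:}
Use the variables $(x_1,\dots,x_m,y,z)$. Let the drift be $P\cos(y-z)$ in each direction $x_j$ and zero in the directions $y,z$. It belongs to $\mathcal B^0_{m+2}(P)$. The function $e^{i(x_1+\dots+x_m)}\psi_m(mt,y-z)$ solves \eqref{eq:pde} if $\psi_m(\tau,s)$ solves
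\[
\partial_\tau\psi_m=-\psi_m+\tfrac2m\partial_s^2\psi_m+iP\cos(s)\psi_m,\qquad\psi_m(0)=\psi .
\]
Let $\psi_\infty=e^{-\tau}e^{iP\tau\cos s}\psi$. The evolution above contracts $L^2$, so Duhamel's formula gives
\[
\norm{\psi_m(\tau)-\psi_\infty(\tau)}{L^2}\le\frac2m\int_0^\tau\norm{\partial_s^2\psi_\infty}{L^2}\longrightarrow0\qquad(m\to\infty).
\]
By \eqref{eq:gain} we can choose first $D$ and then $m$ such that $\rho:=\big(\sum_{|k|\le D}|\hat\psi_m(\tau,k)|^q\big)^{1/q}>1$.

\textbf{Tensor Powers:}
Take $n$ copies of this flow in disjoint sets of variables, with zero drift in any unused variables. The drift belongs to $\mathcal B_d^0(P)$, and the product of the $n$ solutions is a solution with $\norm{u_0}{\FL{p}}=1$. Let the second block consist of the $n$ variables of type $z$. Then $\mathcal M_Du(\tau/m)$ has at most one nonzero entry in each row and in each column. Its nonzero singular values are thus the nonzero numbers $\prod_{i=1}^n|\hat\psi_m(\tau,k_i)|$ with $|k_i|\le D$, and
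\begin{equation}\label{eq:schatten}
\norm{u(\tau/m)}{\FL{q}}^q\ge\sum_js_j^q=\rho^{qn}.
\end{equation}

\textbf{Bound for the Exponent:}
Let $d=n(m+2)$, and suppose that \eqref{eq:alpha} holds for some $\alpha>\frac1q-\frac12$. Put $r=2(2Dd+1)$. By \eqref{eq:reim} and Lemma~\ref{lem:rank},
\[
Nr\,s_{2Nr}^2\le\sum_{j>Nr}s_j^2\le\big(2Cd^{\,C}N^{-\alpha}\big)^2 .
\]
Also $s_1\le\norm{u_0}{L^2}\le1$. Summing over consecutive groups of $2r$ indices gives
\[
\sum_js_j^q\le2r+2r\,(2Cd^{\,C})^q\sum_{N\ge1}N^{-q(\alpha+1/2)} .
\]
The series converges, so the right side grows polynomially in $n$. This contradicts \eqref{eq:schatten}.
\end{proof}

\begin{lemma}\label{lem:extremal}
If $1\le p<2$ and $PM_p>1$, then \eqref{eq:gain} holds with $q=p$ for some $\psi$ and some $\tau>0$.
\end{lemma}

\begin{proof}
Choose $r\in(0,1)$ with $\beta:=P(r^{p-1}-r)-(1+r^p)>0$, and an integer $l>1/\beta$. Let $\hat\psi$ be supported in $\{0,\dots,2l\}$, with value $1$ at even and $ir$ at odd indices. The Fourier coefficients $v_k(\tau)$ of $e^{-\tau}e^{iP\tau\cos s}\psi$ satisfy
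\[
v_k'=-v_k+\tfrac{iP}2(v_{k-1}+v_{k+1}).
\]
At $\tau=0$, each of the $2l$ pairs of adjacent indices contributes $\frac P2(r^{p-1}-r)$ to the sum $\sum_{k=0}^{2l}|v_k|^{p-2}\re(\overline{v_k}v_k')$. Hence
\[
\frac1p\frac{d}{d\tau}\Big|_{\tau=0}\sum_{k=0}^{2l}|v_k|^p=lP(r^{p-1}-r)-(l+1)-lr^p=l\beta-1>0 .
\]
So \eqref{eq:gain} holds for small $\tau>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(ii)]
Since $M_2=0$, we have $q<2$. Apply Lemma~\ref{lem:extremal} and Proposition~\ref{prop:shear} with $p=q$, $t_0=\tau/m$ and $n=\lfloor d/(m+2)\rfloor$. Passing to the real or the imaginary part loses at most a factor $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For $\max\{p,q_*(P)\}<q<2$, Theorem~\ref{thm:approx} and $\norm{u_0}{\FL{q}}\le\norm{u_0}{\FL{p}}$ give $\alpha(P,p)\ge\frac1q-\frac12$. This proves the lower bounds in (i).

With $\tau=0$ and $\psi=1+e^{is}$, the inequality \eqref{eq:gain} holds for every $q<p$. Therefore $\alpha(P,p)\le\frac1p-\frac12$ for all $P$. If $PM_p>1$, then \eqref{eq:gain} holds for $q=p$ by Lemma~\ref{lem:extremal}. By continuity it holds for some $q>p$, so $\alpha(P,p)<\frac1p-\frac12$.

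For $P\ge1$ we have $M_{q_*}=1/P$. As $\frac1q-\frac12=\frac\theta2$, the first inequality and the limit in (ii) follow from Lemma~\ref{lem:M}. For the upper bound take $\psi=1$ and $\tau=1/P$. The Fourier coefficients of $e^{i\cos s}$ are $i^kJ_k(1)$, where $J_k$ is the Bessel function. The numbers $\pi_k=J_k(1)^2$ sum to one, and Jensen's inequality gives
\[
\norm{e^{i\cos(\cdot)}}{\FL{q}}=\Big(\sum_k\pi_k\,\pi_k^{q/2-1}\Big)^{1/q}\ge e^{(\frac1q-\frac12)H},\qquad H:=-\sum_k\pi_k\log\pi_k .
\]
Thus \eqref{eq:gain} holds whenever $\frac1q-\frac12>1/(PH)$, and $\alpha(P,1)\le1/(PH)$. To five decimals, $J_0(1),\dots,J_3(1)$ are $0.76520$, $0.44005$, $0.11490$ and $0.01956$. The terms with $|k|\le3$ already give $H>1.069>1/0.94$.
\end{proof}

\begin{remark}[Weights]
The data in Proposition~\ref{prop:shear} have frequencies of size $O(\sqrt d)$, and each nonzero component of the drift is a single cosine with frequency of length $\sqrt2$. Theorem~\ref{thm:critical}(ii) and the upper bounds for $\alpha$ therefore remain true if the norm of $u_0$ carries any fixed polynomial weight $(1+|\xi|)^s$.
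\end{remark}

\subsection{The Role of Incompressibility}

For $q=1$, the bound \eqref{eq:column} alone gives \eqref{eq:diss} with $\gamma=1-P$. The Galerkin argument then shows that every drift in $\mathcal B_d(1)$ contracts $\FL{1}$, whether or not it is divergence free. For $P>2$, a compressible drift can synchronize many rotators, and their common phase is then protected from the diffusion. We use this to remove the damping factor $e^{-\tau}$ of the shear flows. The drift constructed below is piecewise constant in time, and its frequencies grow polynomially with $d$.

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
Fix $K\in(2,P)$ and put $\kappa=P-K$. We use the objects $Z$, $\mathcal K$, $\nu_\zeta$ and $r_0$ of Proposition~\ref{prop:rotators} in the appendix.

\textbf{Choice of Variables:}
For large $n$ let
\[
\tau_1=\frac n\kappa,\qquad\ell=\Big\lceil\frac{16\tau_1}{r_0^2}\Big\rceil,\qquad\tau_2=2Ke^{2K}\ell,\qquad m=\Big\lceil\frac{32n(\tau_1+\tau_2)}{r_0}\Big\rceil .
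\]
Then $\ell m+2n\asymp n^3$. Take the largest $n$ with $\ell m+2n\le d$, so that $n\asymp d^{1/3}$. We use variables $y,z\in\T^n$ and $\ell$ further groups of $m$ variables each. Let $Y_a\in\T$ be the sum of the variables in group $a$. The map $x\mapsto(Y,y,z)$ preserves the uniform measure.

Give all variables of group $a$ the same drift $\beta_a(mt,Y,y,z)$, and give all other variables zero drift. Then $u(t,x)=U(mt,Y,y,z)$ solves \eqref{eq:pde} if
\[
\partial_\tau U=\Delta_YU+\beta\cdot\nabla_YU+\tfrac1m\Delta_{y,z}U .
\]
We take $U(0)=Z=\frac1\ell\sum_ae^{iY_a}$, so that $\norm{u_0}{\FL{1}}=1$.

\textbf{Construction of the Drift:}
Let $V=\frac1n\sum_{i=1}^n\cos(y_i-z_i)$, and let $\zeta=he^{i\vartheta}$ be given by Proposition~\ref{prop:rotators} for the time $\tau_1$. Set
\[
\beta_a=\begin{cases}\frac K\ell\sum_{a'}\sin(Y_{a'}-Y_a)+\kappa V,&\tau\le\tau_1,\\[2pt]
-h\sin(Y_a-\vartheta),&\tau>\tau_1.\end{cases}
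\]
Since $K+\kappa=P$ and $0\le h\le K$, the drift belongs to $\mathcal B_d(P)$.

The operator $\sum_a\partial_{Y_a}$ commutes with $\mathcal K$ and maps $Z$ to $iZ$. Hence the solution factors as $U=G(\tau,Y)W(\tau,y,z)$. Here $G=e^{\tau\mathcal K}Z$ for $\tau\le\tau_1$, and
\begin{align*}
\partial_\tau G&=\sum_a\big(\partial_{Y_a}^2-h\sin(Y_a-\vartheta)\partial_{Y_a}\big)G\qquad\text{for }\tau>\tau_1,\\
\partial_\tau W&=\tfrac1m\Delta W+i\kappa\,\chi_{[0,\tau_1]}(\tau)\,VW,\qquad W(0)=1 .
\end{align*}

\textbf{The Solution at Time $\tau_*=\tau_1+\tau_2$:}
Put $g_0=\int G(\tau_1)\,d\nu_\zeta^{\otimes\ell}$. Then $|G|\le1$ and $r_0/2\le|g_0|\le1$. The generator of the second stage is self-adjoint in $L^2(\nu_\zeta^{\otimes\ell})$. Its spectral gap is at least $e^{-2K}$, by bounded perturbation and tensorization of the Poincar\'e inequality on $\T$ \cite[Chapter 4]{BGL}. The uniform measure on $\T^\ell$ is at most $e^{2K\ell}\nu_\zeta^{\otimes\ell}$. Therefore
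\[
\norm{G(\tau_*)-g_0}{L^2}\le e^{K\ell}\exp(-e^{-2K}\tau_2)=e^{-K\ell}.
\]
Next, $F_\tau=\exp(i\kappa\min\{\tau,\tau_1\}V)$ solves the equation for $W$ without the Laplacian, and $|\Delta F_\tau|\le4n$. By Duhamel's formula,
\[
\norm{W(\tau_*)-F}{L^2}\le\frac{4n\tau_*}m\le\frac{r_0}8,\qquad F:=F_{\tau_*}=\prod_{j=1}^ne^{i\cos(y_j-z_j)} .
\]
Since $\norm{W}{L^2}\le1$, at the time $t=\tau_*/m\le1$ we obtain
\begin{equation}\label{eq:close}
\norm{u(t)-g_0F}{L^2}\le e^{-K\ell}+r_0/8 .
\end{equation}

\textbf{Bound for the Width:}
Apply Lemma~\ref{lem:rank} to $F$, with $D=n$ and with $z$ as the second block. The nonzero squared singular values are the products $\prod_j\pi_{k_j}$ with $|k_j|\le n$, where again $\pi_k=J_k(1)^2$. Since $\sum_k k^2\pi_k=\norm{\sin}{L^2}^2=\frac12$, their sum is at least $(1-\frac1{2n^2})^n\ge1-\frac1{2n}$. Each of them is at most $\bar\pi^{\,n}$, where $\bar\pi=\max_k\pi_k<1$. Thus
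\[
E_{2N}(F)^2\ge1-\frac1{2n}-2N(2nd+1)\,\bar\pi^{\,n}.
\]
For $N=\lfloor\bar\pi^{-n/2}\rfloor$ and large $n$ this gives $E_{2N}(F)\ge\frac34$. By \eqref{eq:close},
\[
E_{2N}(u(t))\ge\frac{3r_0}8-\frac{r_0}8-e^{-K\ell}\ge\frac{r_0}5 .
\]
By \eqref{eq:reim}, the real or the imaginary part of $u(t)$ has $E_N\ge r_0/10$. As $E_N$ is nonincreasing in $N$ and $n\asymp d^{1/3}$, the theorem follows.
\end{proof}

\appendix
\section{Appendix}

It is known that $\ell$ synchronized mean-field rotators keep their phase for times of order $\ell$; see \cite{BGP} for a much finer description. We give a short proof of the version used above. For $K>2$ and $Y\in\T^\ell$ let
\[
Z=\frac1\ell\sum_{a=1}^\ell e^{iY_a},\qquad
\mathcal K=\Delta+\frac K\ell\sum_{a,a'}\sin(Y_{a'}-Y_a)\,\partial_{Y_a}.
\]
For $\zeta=he^{i\vartheta}\in\C$ with $h=|\zeta|$, let $\nu_\zeta$ be the probability measure on $\T$ with density proportional to $e^{h\cos(s-\vartheta)}$.

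\begin{proposition}[Persistence of the Phase]\label{prop:rotators}
For every $K>2$ there is $r_0\in(0,1)$ with the following property. For all large $\ell$ and all $0\le\tau\le r_0^2\ell/16$ there is $\zeta\in\C$ with $|\zeta|\le K$ and
\[
\Big|\int e^{\tau\mathcal K}Z\;d\nu_\zeta^{\otimes\ell}\Big|\ge\frac{r_0}2 .
\]
\end{proposition}

\begin{proof}
We have $\mathcal K=\Delta+\nabla\Phi\cdot\nabla$ with $\Phi=\frac12K\ell|Z|^2$. So $\mathcal K$ is self-adjoint in $L^2(\mu)$, where $\mu$ is the probability measure proportional to $e^\Phi dY$. The spectral theorem and the inequality $(1-e^{-x})^2\le x$ for $x\geq0$ give
\begin{equation}\label{eq:slow}
\norm{e^{\tau\mathcal K}Z-Z}{L^2(\mu)}^2\le\tau\int|\nabla Z|^2d\mu=\frac\tau\ell .
\end{equation}

We use the Hubbard-Stratonovich representation of $\mu$. Let $(Y,\zeta)\in\T^\ell\times\C$ have density proportional to
\[
\exp\Big(\ell\re(\bar\zeta Z)-\frac{\ell|\zeta|^2}{2K}\Big)=e^{\Phi}\exp\Big(-\frac{\ell|\zeta-KZ|^2}{2K}\Big).
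\]
The law of $Y$ is $\mu$, and its conditional law given $\zeta$ is $\nu_\zeta^{\otimes\ell}$. The density of $\zeta$ is proportional to $e^{\ell f(|\zeta|)}$, where
\[
f(h)=\log I(h)-\frac{h^2}{2K},\qquad I(h)=\int_\T e^{h\cos s}ds .
\]
Near zero, $f(h)=(\frac14-\frac1{2K})h^2+O(h^4)$, so $\max f>f(0)$. Since $I'/I<1$, the function $f$ has negative derivative on $[K,\infty)$ and tends to $-\infty$ quadratically. Its maximizers therefore form a compact subset of $(h_0,K)$ for some $h_0>0$. By Laplace's method, the event $h_0\le|\zeta|\le K$ has probability at least $\frac12$ for large $\ell$. On this event, since $\log I$ is convex,
\[
|\mathbb E[Z\mid\zeta]|=\frac{I'(|\zeta|)}{I(|\zeta|)}\ge\frac{I'(h_0)}{I(h_0)}=:r_0>0 .
\]
By \eqref{eq:slow} and the inequalities of Jensen and Chebyshev, the event $|\mathbb E[e^{\tau\mathcal K}Z-Z\mid\zeta]|>r_0/2$ has probability at most $4\tau/(r_0^2\ell)\le\frac14$. Any $\zeta$ in the first event and outside the second has the required properties.
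\end{proof}

\end{document}
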